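\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\HNN}{\mathsf{HNN}}
\newcommand{\kNN}{\mathsf{kNN}}
\newcommand{\mpPTF}{\mathsf{mpPTF}}
\newcommand{\poly}{\mathrm{poly}}

\title{Nearest Neighbors and Min-Plus Threshold Functions:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of labeled points (anchors) represents a Boolean function if every input has the label of the anchor nearest to it. DiCicco, Podolskii and Reichman proved that the subfunctions of functions with polynomially many anchors are exactly the min-plus polynomial threshold functions with polynomially many terms. Real anchors correspond to arbitrary weights, and Boolean anchors to polynomial weights.

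We give a short, self-contained proof of this theorem, with the same number of anchors and the same bounds on the dimension. Each anchor is read off directly from the coefficients of a linear form, and each of the two constructions rests on one identity. The method also shows that real anchors do not need subfunctions at all, at the price of twice as many anchors. This answers a question of Hajnal, Liu and Tur\'an.
\end{abstract}

\section{Introduction}

The cost of a nearest neighbor classifier is the number of labeled points, or \emph{anchors}, that it stores. Hajnal, Liu and Tur\'an~\cite{HLT} studied this number as a complexity measure for Boolean functions. The functions for which polynomially many anchors suffice form the class $\NN$, or $\HNN$ if the anchors must themselves be Boolean.

On the Boolean cube, the squared distance to an anchor is a linear form. A nearest neighbor rule therefore compares the minima of two sets of linear forms, which makes it a \emph{min-plus polynomial threshold function} ($\mpPTF$) in the sense of Hansen and Podolskii~\cite{HP}. The main theorem of DiCicco, Podolskii and Reichman~\cite[Theorem~1]{DPR} supplies a converse, once the classes are closed under identifying variables and fixing them to constants:
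\[
\overline{\NN}=\mpPTF(\infty),\qquad \overline{\HNN}=\mpPTF(\poly(n)).
\]
The obstacle to such a converse is the last term of
\[
\|\vec y-\vec p\|^2=\|\vec y\|^2-2\langle \vec p,\vec y\rangle+\|\vec p\|^2 .
\]
The first term is shared by all anchors, and the second can encode a linear form. The third adds an error that depends on the anchor.

\paragraph{Our results}
We give a simpler proof of this theorem. The proof in~\cite{DPR} corrects the error of each anchor separately. In the Boolean case it normalizes the forms in four steps, the last of which introduces an undetermined offset. It then chooses a block length for each variable, solves for a correction in each anchor, and bounds the corrections in order to fix the offset. In the real case it corrects each anchor in an extra coordinate.

In our proof there is nothing to correct.
\begin{itemize}
\item For Boolean anchors, we encode a coefficient by the \emph{position} of a run of zeros of fixed length. The norm then does not depend on the coefficients.
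\item For real anchors, we negate the coefficient vectors and \emph{shrink} them toward the origin. The norm is then too small to affect any strict comparison.
\end{itemize}
Of the normalization, only the breaking of ties remains. In both cases a parity check also shows that the anchors represent a function on the whole of the larger cube. The definition of the closure requires this, whereas the computation in~\cite{DPR} concerns only the substituted inputs.

Shrinking gives more than the theorem asks for. With one further step we obtain $\NN=\mpPTF(\infty)$, with no closure. Whether the inclusion $\NN\subseteq\mpPTF(\infty)$ is proper was raised in~\cite[Section~8]{HLT} and recorded as open in~\cite{DPR}. The same step removes the closure for $k$-nearest neighbors.

\paragraph{Related work}
The passage from anchors to linear forms is due to~\cite{HLT} and was extended to subfunctions in~\cite{DPR}. Our Lemma~\ref{lem:forms} is their argument, included for completeness. From~\cite{DPR} we also keep the tie-breaking rule and the idea of simulating a weight by copies of a variable. We know of no other proof of their theorem. Redina~\cite{Redina}, who studies how both models respond to changing a few function values, quotes their conversion with its extra dimension. Other aspects of the model are treated by Kilic, Sima and Bruck~\cite{KSB} (the precision of anchors) and by Anthony~\cite{Anthony} (counting and covering bounds).

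The norm term is a familiar obstacle in reductions from maximum inner product search to nearest neighbor search. Bachrach et al.~\cite{Bachrach} cancel it with an extra coordinate. Shrivastava and Li~\cite{SL} make it nearly constant by rescaling the data and appending several coordinates. Our shrinking step is in the spirit of the latter, and rescaling alone suffices because our inner products are integers. Our Boolean encoding is a unary string followed by its complement, which is the standard way to obtain a code of constant weight.

To remove the closure, we simulate a constant term by a mirrored pair of anchors. Such pairs, placed about the center of the cube, play the role of constants in the proof that $\mathsf{SYM}\circ\mathsf{AND}\subseteq\kNN$~\cite[Theorem~7]{DPR}. Mirrored pairs are also used in~\cite[Theorem~5]{Redina}.

\paragraph{Organization}
Section~\ref{sec:prelim} defines the models. Section~\ref{sec:main} contains the entire proof of the main theorem and relies on no outside result. Section~\ref{sec:closure} removes the closure for real anchors, with the proof for $k$-nearest neighbors deferred to Appendix~\ref{sec:omitted}.

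\section{Preliminaries}
\label{sec:prelim}

We write $\Delta(\vec y,\vec p)=\|\vec y-\vec p\|^2$, which for Boolean vectors is the Hamming distance. For a bit $z$, the string $z^r$ consists of $r$ copies of $z$. A \emph{linear form} is a function $F(\vec x)=a_0x_0+a_1x_1+\cdots+a_nx_n$, where $x_0:=1$, so the constant term counts as a coefficient. We take $n\ge1$ and $\min\emptyset=+\infty$.

\subsection{Representations of Boolean functions}

\begin{definition}
An \emph{$\NN$ representation} of $g:\{0,1\}^d\to\{0,1\}$ consists of disjoint finite sets $P,N\subseteq\mathbb R^d$ of \emph{positive} and \emph{negative anchors}, not both empty, with the following property. All anchors nearest to $\vec y$ are positive when $g(\vec y)=1$, and all are negative when $g(\vec y)=0$. It is an \emph{$\HNN$ representation} if $P,N\subseteq\{0,1\}^d$.
\end{definition}

\begin{definition}[\cite{HP}]
An $\mpPTF$ for $f:\{0,1\}^n\to\{0,1\}$ is a nonempty collection of \emph{left terms} $L_i$ and \emph{right terms} $R_j$, all linear forms with integer coefficients, such that
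\[
f(\vec x)=1\iff \min_i L_i(\vec x)\le\min_j R_j(\vec x).
\]
Its \emph{weight} is the largest absolute value of a coefficient.
\end{definition}

\begin{definition}[\cite{DPR}]
A \emph{substitution} is a map $v:\{0,1\}^n\to\{0,1\}^d$ in which every output coordinate is an input variable or a constant. The function $f=g\circ v$ is a \emph{subfunction} of $g$. We call $v$, together with an $\NN$ representation of $g$, an \emph{$\overline{\NN}$ representation of $f$ in $d$ dimensions}. We define $\overline{\HNN}$ representations in the same way.
\end{definition}

\subsection{Function classes}

The classes $\NN$, $\HNN$, $\overline{\NN}$ and $\overline{\HNN}$ consist of the functions of $n$ variables that have a representation of the corresponding kind with $\poly(n)$ anchors in $\poly(n)$ dimensions. The class $\mpPTF(\infty)$ consists of the functions that have an $\mpPTF$ with $\poly(n)$ terms. For $\mpPTF(\poly(n))$, the weight must be polynomial as well.

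\section{Anchors vs.\ linear forms}
\label{sec:main}

\begin{theorem}[\cite{DPR}]
\label{th:main}
\[
\overline{\NN}=\mpPTF(\infty),\qquad \overline{\HNN}=\mpPTF(\poly(n)).
\]
\end{theorem}

The three lemmas of this section are the quantitative forms of the four inclusions.

\subsection{From anchors to forms}

\begin{lemma}
\label{lem:forms}
If $f$ has an $\overline{\NN}$ representation with $m$ anchors in $d$ dimensions, then it has an $\mpPTF$ with $m$ terms. For Boolean anchors, the weight is at most $d$.
\end{lemma}

\begin{proof}
For a bit $z$ we have $(z-p)^2=p^2+(1-2p)z$. Summing over the $d$ coordinates shows that $\Delta(v(\vec x),\vec p)$ is a linear form in $\vec x$. Put it on the left if $\vec p$ is positive and on the right otherwise. The two minima are never equal, and the left one is smaller exactly when $f(\vec x)=1$.

If $\vec p$ is Boolean, each summand is $0$, $1$, $x_i$ or $1-x_i$, so the coefficients are integers in $[-d,d]$. For real anchors, scale all forms by a common positive factor so that any two unequal values on the cube differ by more than $n+1$. Then round the coefficients down. Each value drops by less than $n+1$, so every strict inequality survives.
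\end{proof}

\subsection{From forms to anchors}

Fix an $\mpPTF$ for $f$ with $m$ terms and weight at most $W$, where $W$ is a positive integer. For each term $F$, put
\[
F^*=2F+t_F,\qquad\text{where $t_F=0$ for a left term and $t_F=1$ for a right term.}
\]
The terms take integer values. Hence the least of the numbers $F^*(\vec x)$ is attained only on the left if $f(\vec x)=1$, and only on the right if $f(\vec x)=0$. It therefore suffices to find a substitution $v$ and anchors $\vec p_F$, positive for left terms and negative for right terms, such that
\begin{enumerate}
\item[(a)] $F^*(\vec x)<G^*(\vec x)$ implies $\Delta(v(\vec x),\vec p_F)<\Delta(v(\vec x),\vec p_G)$, and
\item[(b)] no Boolean vector $\vec y$ is equidistant from a positive and a negative anchor.
\end{enumerate}
Indeed, by (b) the anchors represent some function $g$, and by (a) we have $g\circ v=f$.

\begin{lemma}
\label{lem:boolean}
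The function $f$ has an $\overline{\HNN}$ representation with $m$ anchors in $4(n+1)W+1$ dimensions.
\end{lemma}

\begin{proof}
For a bit $z$ and an integer $a\in[-W,W]$, define two strings of length $4W$:
\[
\vec u(z)=z^{2W}\,0^{2W},\qquad \vec w(a)=1^{W-a}\,0^{2W}\,1^{W+a}.
\]
The string $\vec w(a)$ has $2W$ ones, and it differs from $\vec u(1)$ in $W+a$ places in each half. Thus
\begin{equation}
\label{eq:window}
\Delta(\vec u(z),\vec w(a))=2W+2az .
\end{equation}
For a term $F=a_0x_0+\cdots+a_nx_n$, let
\[
v(\vec x)=\big(\vec u(x_0),\dots,\vec u(x_n),\,0\big),\qquad
\vec p_F=\big(\vec w(a_0),\dots,\vec w(a_n),\,t_F\big).
\]
Summing \eqref{eq:window} gives $\Delta(v(\vec x),\vec p_F)=2(n+1)W+F^*(\vec x)$, which proves (a). Since $\vec p_F$ has $2(n+1)W+t_F$ ones, every Boolean $\vec y$ satisfies $\Delta(\vec y,\vec p_F)\equiv\|\vec y\|^2+t_F\pmod 2$, which proves~(b).
\end{proof}

\begin{lemma}
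\label{lem:real}
The function $f$ has an $\overline{\NN}$ representation with $m$ anchors in $n+1$ dimensions.
\end{lemma}

\begin{proof}
Let $\vec c_F\in\mathbb Z^{n+1}$ be the coefficient vector of $F^*$, let $K=1+\max_F\|\vec c_F\|^2$, and set
\[
v(\vec x)=(1,\vec x),\qquad \vec p_F=-\vec c_F/K .
\]
Expanding the square gives
\begin{equation}
\label{eq:shrink}
K^2\big(\Delta(\vec y,-\vec c/K)-\|\vec y\|^2\big)=2K\langle\vec c,\vec y\rangle+\|\vec c\|^2 .
\end{equation}
For integer vectors with $\|\vec c\|^2<K$, the first summand on the right is a multiple of $2K$ and the second lies in $[0,K)$. So, at any fixed $\vec y$, a strictly smaller inner product gives a strictly smaller distance. As $\langle\vec c_F,v(\vec x)\rangle=F^*(\vec x)$, this proves (a). For $\vec c=\vec c_F$, the right side of \eqref{eq:shrink} is congruent to $\|\vec c_F\|^2\equiv t_F\pmod 2$, which proves (b).
\end{proof}

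This completes the proof of Theorem~\ref{th:main}.

\section{$\NN$ vs.\ its closure}
\label{sec:closure}

For Boolean anchors the closure is necessary: parity lies in $\overline{\HNN}$~\cite[Corollary~1]{DPR} but needs $2^n$ Boolean anchors~\cite[Proposition~3]{HLT}. For real anchors, Lemma~\ref{lem:real} uses the closure only to supply the constant $1$. On the cube $\{-1,1\}^n$, that constant is already available as the absolute value of a coordinate.

\begin{theorem}
\label{th:noclosure}
\[
\NN=\overline{\NN}=\mpPTF(\infty).
\]
More precisely, if $f$ has an $\mpPTF$ with $m$ terms and weight at most $W\ge1$, then $f$ itself has an $\NN$ representation with at most $2m$ anchors. Their coordinates are fractions in $[0,1]$ with a common denominator of size $O(n^2W^2)$.
\end{theorem}

\begin{proof}
Let $\vec s=2\vec x-\vec 1\in\{-1,1\}^n$. Substituting $2x_i=s_i+1$, write $F^*(\vec x)=\langle\vec a_F,\vec s\rangle+b_F$ with $\vec a_F\in\mathbb Z^n$ and $b_F\in\mathbb Z$. Let $B=\max_F b_F$, let $\vec e_1$ be the first unit vector, and give each term the two vectors
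\[
\vec c_F^{\pm}=\vec a_F\pm(B-b_F)\,\vec e_1 .
\]
Since $s_1=\pm1$, their inner products with $\vec s$ are, in some order,
\begin{equation}
\label{eq:pair}
F^*(\vec x)-B\qquad\text{and}\qquad F^*(\vec x)-B+2(B-b_F).
\end{equation}
The first is at most the second. Hence the least of all $2m$ inner products comes only from left terms if $f(\vec x)=1$, and only from right terms if $f(\vec x)=0$. Both numbers in \eqref{eq:pair} have the parity of $t_F-B$, so no vector comes from both sides.

Let $K=1+\max\|\vec c_F^\pm\|^2$. For each of these vectors $\vec c$, take the anchor $\frac12(\vec 1-\vec c/K)$, positive for left terms and negative for right terms. Its squared distance from $\vec x$ is $\frac14\Delta(\vec s,-\vec c/K)$. By \eqref{eq:shrink} with $\vec y=\vec s$, every nearest anchor minimizes $\langle\vec c,\vec s\rangle$, so the anchors represent $f$.

The entries of $\vec a_F$ are at most $W$ in absolute value and $|b_F|\le(n+2)W+1$, so the denominator $2K$ is $O(n^2W^2)$. The equality of the classes follows because $\NN\subseteq\overline{\NN}\subseteq\mpPTF(\infty)$ by Lemma~\ref{lem:forms}.
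\end{proof}

The same construction applies to voting rules. In a \emph{$\kNN$ representation}~\cite{HLT}, the $k$ anchors nearest to each input must be strictly closer than all the others, and the value is $1$ exactly when at least half of them are positive. The classes $\kNN$ and $\overline{\kNN}$ are defined as in Section~\ref{sec:prelim}.

\begin{theorem}
\label{th:knn}
\[
\kNN=\overline{\kNN}.
\]
More precisely, if $g$ has a $\kNN$ representation with $m$ anchors, then every subfunction of $g$ has one with $2m$ anchors and the same $k$.
\end{theorem}

\begin{remark}
By \cite[Theorems~4 and~6]{DPR}, polynomial-size circuits consisting of a symmetric gate over majority gates compute functions in $\overline{\kNN}$ when $k$ is unrestricted. Theorem~\ref{th:knn} places these functions in $\kNN$ itself.
\end{remark}

\section{Conclusion}

Nearest neighbor rules simulate min-plus threshold functions as soon as the norms of the anchors are independent of the coefficients, or small. For real anchors, the least number of anchors and the least number of terms differ by a factor of at most two, for every Boolean function. Can this factor be reduced? Is there any function on the cube for which the two numbers differ?

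\appendix

\section{Deferred proof}
\label{sec:omitted}

\subsection{Proof of Theorem~\ref{th:knn}}

\begin{proof}
Let $f=g\circ v$, and let $\vec p_1,\dots,\vec p_m$ be the anchors for $g$. Scaling and rounding as in Lemma~\ref{lem:forms} gives integer forms $F_1,\dots,F_m$ that preserve every strict inequality among the distances $\Delta(v(\vec x),\vec p_j)$. The forms $G_j=2mF_j+j$ preserve these inequalities too, and their values at any input are pairwise distinct.

As in Theorem~\ref{th:noclosure}, write $G_j(\vec x)=\langle\vec a_j,\vec s\rangle+b_j$ with integer coefficients. For an integer $B$, put $\vec c_j^\pm=\vec a_j\pm(B-b_j)\vec e_1$, and give both vectors the label of $\vec p_j$. Their inner products with $\vec s$ are a \emph{low} value $G_j(\vec x)-B$ and a \emph{high} value $G_j(\vec x)+B-2b_j$. Choose $B$ so large that all high values exceed all low values.

The low values are taken by the vectors $\vec c_j^+$ when $s_1=-1$ and by the vectors $\vec c_j^-$ when $s_1=1$. At each input they differ from one another and from the high values, so the $2m$ vectors are distinct.

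At each input, the $k$ least inner products are the low values of the $k$ anchors nearest to $v(\vec x)$, and they are strictly less than the rest. Let $K=1+\max\|\vec c_j^\pm\|^2$. By \eqref{eq:shrink}, the same strict inequalities hold among the distances from $\vec x$ to the anchors $\frac12(\vec 1-\vec c_j^\pm/K)$. The vote at $\vec x$ is therefore the original vote at $v(\vec x)$.
\end{proof}

\end{document}
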